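# An elementary proof of identifiability for linear latent variable models with impure measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva (2006) showed that tetrad constraints can identify two hidden variables, and their covariance, even when some of their measures are impure. His argument rests on the Tetrad Representation Theorem and on two further results of Silva et al. (2006). We give a short proof that uses none of the three. Its main step is an induction that replaces one variable of a tetrad constraint by each of its parents.

## 1 CONTRIBUTION

A linear latent variable model consists of a finite directed acyclic graph (DAG), whose vertices are observed or hidden, and an equation

$$U=\sum_{P\text{ parent of }U}\lambda_{UP}\,P+\epsilon_U \tag{1}$$

for each vertex $U$. The errors $\epsilon_U$ are uncorrelated and have variances $\omega_U>0$, so the covariance matrix of all the vertices is positive definite. Every hidden common cause counts as a vertex, including those usually abbreviated by bi-directed edges.

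The question is how much of the graph can be recovered from the observed covariances. Consider, for example,

$$T_1\to T_2,\qquad T_1\to A,B,C,\qquad T_2\to X,Y,Z,\qquad C\leftarrow H\to Z,$$

with $T_1,T_2,H$ hidden. The measures $C$ and $Z$ are *impure*, since each has a second hidden parent. The method of Silva et al. (2006) needs three pure measures per latent and cannot recover both $T_1$ and $T_2$. Silva (2006) gave testable conditions under which both are identified, here and in a second case where one variable measures both latents.

His proof, like the later sketch in Silva (2010), has three layers:

1. The Tetrad Representation Theorem (Spirtes et al., 2000) turns each vanishing tetrad into a choke point of the graph.
2. Lemma 9 and Theorem 15 of Silva et al. (2006) pass from choke points to d-separating latents and limit their confounding.
3. Arguments about treks deal with the impure measures.

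The first layer has been simplified by Shafer et al. (1993), by Sullivant (2008), who factors covariances into irreducible polynomials, and by Sullivant et al. (2010), who combine the Cauchy–Binet formula, the Lindström–Gessel–Viennot lemma and Menger's theorem.

Our contribution is to do without the first two layers. The hypotheses always supply all three tetrad equations of a quadruple, and this situation is much easier than that of a single equation, for two reasons:

1. A vertex that d-separates three correlated variables can be named in advance. It is the last vertex that is an ancestor of at least two of them.
2. The tetrad equations pass from the last variable of a quadruple to each of its parents. By induction the named vertex works for every parent, and by linearity it works for the variable itself.

The only outside result we use is the textbook equivalence between d-separation and vanishing partial correlation, which translates the conclusions into graphical language.

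Several ingredients are not new. The existence claim in Lemma 6 below is Lemma 9 of Silva et al. (2006), for which we give a new proof. Expanding a covariance over parents goes back to Wright (1934), and Sullivant (2008) uses it inductively to prove the trek rule. Lemma 5 restates d-separation by a single vertex; Peña (2020) splits the conditioning vertex in a related way. The argument that $T_1\ne T_2$, the idea of extending a connection from a latent to one of its measures, and the regression construction for Lemmas 2 and 4 follow Silva (2006). The formulas for the loadings are classical (Bollen, 1989).

## 2 MAIN RESULTS

Write $\sigma$ for covariances and $\rho$ for correlations. The predicate $T(W,X,Y,Z)$ says that

$$\sigma_{WX}\sigma_{YZ}=\sigma_{WY}\sigma_{XZ}=\sigma_{WZ}\sigma_{XY}\neq0 .$$

We work under the assumptions of Silva (2006):

- **A1.** No observed variable is an ancestor of a hidden one.
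- **A2** (faithfulness). A tetrad equation that holds among the observed variables holds for all values of the parameters.[^1]
- **A3.** No observed variable d-separates two other observed variables.[^2]

[^1]: This is the form of faithfulness the original proof needs in order to apply the Tetrad Representation Theorem. It fails only on a null set of parameters.

[^2]: This is the assumption as stated in the original proof of Lemma 1. We use it only to conclude that certain vertices are hidden. If one assumes just that $T_1$ and $T_2$ are hidden, as in the original main text, our proofs still apply, with "hidden" in Lemma 1(d) meaning "outside $\mathbf S$".

Say that a vertex $L$ *separates* $U$ and $K$ if, for all values of the parameters,

$$\sigma_{UK}\sigma_{LL}=\sigma_{UL}\sigma_{LK},\qquad\text{that is,}\qquad \rho_{UK}=\rho_{UL}\rho_{LK}. \tag{2}$$

For three distinct vertices, this holds if and only if $L$ d-separates $U$ and $K$ (see, e.g., Sullivant et al., 2010, Proposition 2.2 and Theorem 2.4). It holds trivially if $L$ is $U$ or $K$. A vertex separates a list if it separates every two entries.

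Say that $U$ is *confounded with* $L$ if some ancestor of $L$ has a directed path to $U$, possibly of length zero, that avoids $L$. For a measure $U$ and a latent $L$, this is what it means to share a hidden common cause.

Lemmas 1–4 keep their original numbers. All proofs are in the appendix.

### 2.1 Case 1

In the first case, two measures of different latents have a further common cause.

**Lemma 1** *Let $\mathbf S=\{A,B,C,X,Y,Z\}$ be six observed variables with no zero covariance. Suppose that*

$$T(A,B,C,X),\quad T(A,B,C,Y),\quad T(A,X,Y,Z),\quad T(B,X,Y,Z)$$

*are true, and that*

$$T(A,B,X,Y),\quad T(A,B,C,Z),\quad T(X,Y,Z,C)$$

*are false. Then the true model has latents $T_1\ne T_2$ such that:*

- *(a) $T_1$ separates $A,B,C$, and $T_2$ separates $X,Y,Z$;*
- *(b) both latents separate all pairs in $\{A,B,C,T_1\}\times\{X,Y,Z,T_2\}$ other than $(C,Z)$, and neither separates $(C,Z)$;*
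- *(c) at most one of the six variables is confounded with its own latent, which is $T_1$ for $A,B,C$ and $T_2$ for $X,Y,Z$;*
- *(d) neither of $C,Z$ is an ancestor of the other, and some hidden variable has directed paths to $C$ and to $Z$ that avoid $T_1,T_2$ and meet only at their source.*

Item (c) implies the three original bounds, which concern $\{A,B,C\}$, $\{X,Y,Z\}$ and $\{A,B,X,Y\}$ separately.

Let $G_{2L}$ be the mixed graph with edges $T_1\to A,B,C$ and $T_2\to X,Y,Z$, together with $T_1\leftrightarrow T_2$ and $C\leftrightarrow Z$. A bi-directed edge allows the two corresponding errors to be correlated.

**Lemma 2** *Under the hypotheses of Lemma 1, exactly one Gaussian model on $G_{2L}$, up to the scale and sign of the latents, reproduces the covariance matrix $\Sigma_{\mathbf S}$. With matching scales and signs, its latent covariance matrix is that of $T_1,T_2$ in the true model.*

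Fitting $G_{2L}$ therefore recovers the covariance of the latents, however large the true graph is.

### 2.2 Case 2

In the second case, a variable $Z$ measures both latents.

The statement in Silva (2006) needs two corrections. It requires $T(A,B,C,X)$ to be both true and false, so as printed it is vacuous. It also lists pairs such as $(A,Z)$ as separated by $T_2$, which would make $T(A,X,Y,Z)$ true, against its own hypothesis. Both points are repaired in Silva (2010, Lemma 4). We prove that version together with the confounding claims of 2006. Of the nine false predicates assumed there for two members of $\{A,B,C\}$ and two of $\{X,Y,V\}$, we need only one.

**Lemma 3** *Let $\mathbf S=\{A,B,C,X,Y,V,Z\}$ be seven observed variables with no zero covariance. Suppose that*

$$T(A,B,C,K)\ \text{ for }K\in\{X,Y,V,Z\},\qquad T(K,X,Y,V)\ \text{ for }K\in\{A,B,C,Z\}$$

*are true, and that*

$$T(A,B,X,Y),\quad T(A,X,Y,Z),\quad T(A,B,X,Z)$$

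*are false. Then the true model has latents $T_1\neq T_2$ such that:*

- *(a) $T_1$ separates $A,B,C,Z$, and $T_2$ separates $X,Y,V,Z$;*
- *(b) both latents separate all pairs in $\{A,B,C,T_1\}\times\{X,Y,V,T_2\}$;*
- *(c) at most one of $A,B,C,Z$ is confounded with $T_1$, at most one of $X,Y,V,Z$ with $T_2$, and at most one of $A,B,C,X,Y,V$ with its own latent;*
- *(d) $T_1$ does not separate $Z$ from $T_2$, and $T_2$ does not separate $Z$ from $T_1$.*

Let $G_{2L'}$ be the DAG with edges $T_1\to A,B,C,Z$ and $T_2\to X,Y,V,Z$, together with $T_1\to T_2$. An edge between the latents is left implicit in the original definition but appears in the original proof. Its orientation is immaterial.

**Lemma 4** *Under the hypotheses of Lemma 3, the conclusions of Lemma 2 hold with $G_{2L'}$ in place of $G_{2L}$.*

## 3 CONCLUSION

Both kinds of impurity are handled by one induction. The proof also says which vertex has been discovered: the latent behind three measures is the last vertex that is an ancestor of two of them. Any two predicates $T$ that share three variables thus refer to the same latent, which is what allows local tests to be combined. The induction uses all three tetrad equations of a quadruple. Single tetrads and constraints of higher rank still call for the general theory of Sullivant et al. (2010).

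## APPENDIX: PROOFS

Order the vertices so that parents precede children. Each vertex counts as its own ancestor. Let $\mathrm{An}_L(U)$ be the set of vertices with a directed path to $U$ that does not contain $L$. Thus $\mathrm{An}_L(L)$ is empty, and $U$ is confounded with $L$ exactly when $\mathrm{An}_L(U)$ contains an ancestor of $L$.

We treat covariances as polynomials in the parameters $\lambda$ and $\omega$. By A2, every predicate $T$ assumed true holds for these polynomials.

Solving (1) gives $U=\sum_H e_{HU}\,\epsilon_H$, where $e_{HU}$ is the sum, over directed paths from $H$ to $U$, of the product of the edge coefficients. Two combinations $\sum f_H\epsilon_H$ and $\sum g_H\epsilon_H$, with coefficients polynomial in $\lambda$, have covariance $\sum f_Hg_H\,\omega_H$. This vanishes exactly when no error appears in both. In particular, $\sigma_{UK}\neq0$ if and only if $U$ and $K$ have a common ancestor.

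**Lemma 5** *$L$ separates $U$ and $K$ if and only if $\mathrm{An}_L(U)\cap \mathrm{An}_L(K)=\emptyset$ and $U,K$ are not both confounded with $L$. In that case:*

- *(i) $L$ separates $U$ from every member of $\mathrm{An}_L(K)$;*
- *(ii) if $H$ is a common ancestor of $U$ and $K$, then $H$ is an ancestor of $L$, and $L$ is an ancestor of $U$ or of $K$.*

**Proof:** Collecting the paths through $L$ gives $U=e_{LU}L+U'$, where $U'$ involves exactly the errors of $\mathrm{An}_L(U)$. Define $K'$ likewise. By bilinearity,

$$\sigma_{UK}\sigma_{LL}-\sigma_{UL}\sigma_{LK}=\sigma_{U'K'}\sigma_{LL}-\sigma_{U'L}\sigma_{LK'} .$$

On the right, $\omega_L$ occurs only in $\sigma_{LL}$. So the expression vanishes if and only if $\sigma_{U'K'}=0$ and $\sigma_{U'L}\sigma_{LK'}=0$. These are the two stated conditions.

Item (i) follows because $H\in\mathrm{An}_L(K)$ implies $\mathrm{An}_L(H)\subseteq\mathrm{An}_L(K)$. For (ii), a path from $H$ to $U$ and a path from $H$ to $K$ cannot both avoid $L$. $\square$

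For pairwise correlated $X,Y,Z$, let $c(X,Y,Z)$ be the last vertex that is an ancestor of at least two entries of the list $X,Y,Z$.

**Lemma 6** *Let $W,X,Y,Z$ be any vertices, repetitions allowed, whose six covariances are non-zero. Then $T(W,X,Y,Z)$ holds identically if and only if some vertex separates $W,X,Y,Z$. Such a vertex must be $c(X,Y,Z)$.*

**Proof:** Suppose $L$ separates the list. By (2), all three tetrad products equal $\sigma_{WL}\sigma_{XL}\sigma_{YL}\sigma_{ZL}/\sigma_{LL}^2$. Any two of $X,Y,Z$ have a common ancestor. So by Lemma 5(ii), $L$ is an ancestor of a member of each pair, and hence of at least two of the three. By Lemma 5(ii) again, every vertex with this property is an ancestor of $L$. Therefore $L=c(X,Y,Z)$.

Now assume $T(W,X,Y,Z)$. We find a separating vertex by induction on the sum of the four positions in the order. By symmetry, let $W$ be the last of the four.

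If $W$ is repeated, say $W=X$, the predicate gives $\sigma_{WW}\sigma_{YZ}=\sigma_{WY}\sigma_{WZ}$. So $W$ separates $Y$ and $Z$, and it separates the other five pairs trivially.

Otherwise put $L=c(X,Y,Z)$. Each $K\in\{X,Y,Z,L\}$ precedes $W$, so

$$\sigma_{WK}=\sum_{P\text{ parent of }W}\lambda_{WP}\,\sigma_{PK}. \tag{3}$$

No $\lambda_{WP}$ occurs in a covariance of vertices preceding $W$. Comparing coefficients of $\lambda_{WP}$ in the tetrad equations therefore gives, for every parent $P$,

$$\sigma_{PX}\sigma_{YZ}=\sigma_{PY}\sigma_{XZ}=\sigma_{PZ}\sigma_{XY}.$$

- If this common value is non-zero, then $T(P,X,Y,Z)$ holds. By induction some vertex separates $P,X,Y,Z$, and by the first paragraph it is $L$.
- If it is zero, then $P$ shares no ancestor with $X$, $Y$ or $Z$, and hence none with $L$. So $\sigma_{PX}=\sigma_{PY}=\sigma_{PZ}=\sigma_{PL}=0$.

The first alternative occurs for some $P$, because $\sigma_{WX}\neq0$. Hence $L$ separates $X,Y,Z$. Under either alternative,

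$$\sigma_{PK}\sigma_{LL}=\sigma_{PL}\sigma_{LK}\qquad\text{for }K\in\{X,Y,Z\}.$$

Multiply by $\lambda_{WP}$ and sum over $P$. By (3), $L$ separates $W$ from $X$, $Y$ and $Z$. $\square$

The two cases share the next lemma. It uses a direct consequence of (2): if $T_1$ separates $U$ from $T_2$, and $T_2$ separates $K$ from $T_1$, then

$$\rho_{UT_1}\rho_{T_1K}=\rho_{UT_1}\rho_{T_1T_2}\rho_{T_2K}=\rho_{UT_2}\rho_{T_2K}. \tag{4}$$

Such a pair $(U,K)$ is thus separated by both of $T_1,T_2$ or by neither.

**Lemma 7** *Let $A,B,C,X,Y,W$ be six observed variables with no zero covariance. Suppose that $T(A,B,C,X)$, $T(A,B,C,Y)$, $T(A,X,Y,W)$ and $T(B,X,Y,W)$ are true, and that $T(A,B,X,Y)$ is false. Then $T_1=c(A,B,C)$ and $T_2=c(X,Y,W)$ are distinct latents, and:*

- *(a) $T_1$ separates $A,B,C,T_2$, and $T_2$ separates $X,Y,W,T_1$;*
- *(b) both separate every pair in $\{A,B,C\}\times\{X,Y,W\}$, except possibly $(C,W)$;*
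- *(c) no member of the later latent's triple is confounded with it, and at most one member of the earlier latent's triple is confounded with that latent.*

**Proof:** By Lemma 6, $T_1$ separates the quadruples $A,B,C,X$ and $A,B,C,Y$, while $T_2$ separates $A,X,Y,W$ and $B,X,Y,W$. Both vertices are hidden by A3. If they were equal, that vertex would separate $A,B,X,Y$, making $T(A,B,X,Y)$ true.

The hypotheses are unchanged by exchanging the two triples, or $A$ with $B$, or $X$ with $Y$. So we may assume that $T_1$ precedes $T_2$ and, by Lemma 5(ii), that $T_1$ is an ancestor of $A$ and $T_2$ is an ancestor of $X$.

(a) Directed paths from $T_2$ avoid the earlier vertex $T_1$, so $T_2\in\mathrm{An}_{T_1}(X)$. If $T_2$ were an ancestor of $A$, it would also lie in $\mathrm{An}_{T_1}(A)$, which Lemma 5 forbids. Hence $T_1\in\mathrm{An}_{T_2}(A)$. Now apply Lemma 5(i) twice. Since $T_1$ separates each of $A,B,C$ from $X$, it separates them from $T_2$. Since $T_2$ separates each of $X,Y,W$ from $A$, it separates them from $T_1$.

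(b) Each of these pairs lies in one of the four quadruples, so one latent separates it. By (a) and (4), both do.

(c) We have $0\ne\rho_{AX}=\rho_{AT_1}\rho_{T_1T_2}\rho_{T_2X}$, so the latents have a common ancestor. Its paths to $T_1$ avoid the later vertex $T_2$, so $T_1$ is confounded with $T_2$. By (a) and Lemma 5, none of $X,Y,W$ is confounded with $T_2$, and at most one of $A,B,C$ is confounded with $T_1$. $\square$

**Proof of Lemma 1:** Lemma 7 with $W=Z$ gives (a), (c) and the separations in (b). If $T_1$ also separated $C$ and $Z$, it would separate $A,B,C,Z$, making $T(A,B,C,Z)$ true. The same argument applies to $T_2$ and $T(X,Y,Z,C)$.

For (d), let $\mathbf H=\mathrm{An}_{T_1}(C)\cap\mathrm{An}_{T_2}(Z)$ and take any $H\in\mathbf H$. By Lemma 5(i), $T_1$ separates $H$ from $A$, $B$ and $T_2$, while $T_2$ separates $H$ from $T_1$. Hence

$$\rho_{HT_1}=\rho_{HT_2}\,\rho_{T_1T_2}=\rho_{HT_1}\,\rho_{T_1T_2}^2 .$$

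Since $\rho_{T_1T_2}^2<1$, we get $\rho_{HT_1}=0$, and then $\rho_{HA}=\rho_{HB}=0$. It follows that $H\notin\mathbf S$. It also follows that $B$ separates $A$ and $H$, so $H$ is hidden by A3.

By A1, a directed path from $C$ to $Z$ or from $Z$ to $C$ would contain no latent. Its source would then lie in both $\mathbf H$ and $\mathbf S$, so there is no such path.

Finally, assume by symmetry that $T_1$ precedes $T_2$. Then $Z$ is not confounded with $T_2$, by Lemma 7(c), and yet $T_2$ does not separate $C$ and $Z$. By Lemma 5, $\mathrm{An}_{T_2}(C)\cap\mathrm{An}_{T_2}(Z)$ is non-empty. Its last member $H$ has paths to $C$ and $Z$ that avoid $T_2$ and meet only at $H$. Because $T_2$ separates $Z$ from $T_1$, we have $H\notin\mathrm{An}_{T_2}(T_1)$, so both paths avoid $T_1$ too. Thus $H\in\mathbf H$, and $H$ is hidden. $\square$

**Proof of Lemma 2:** Fix the true parameter values and scale $T_1,T_2$ to unit variance. Regress each $U\in\mathbf S$ on the latents, writing $U=a_UT_1+b_UT_2+\delta_U$. Then

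$$\Sigma_{\mathbf S}=\Lambda\Phi\Lambda^{\top}+\Theta, \tag{5}$$

where $\Lambda$ has rows $(a_U,b_U)$, $\Phi$ is the true covariance matrix of the latents, and $\Theta$ is that of the residuals. Both $\Phi$ and $\Theta$ are positive definite, because the covariance matrix of $\mathbf S\cup\{T_1,T_2\}$ is.

Let $U\in\{A,B,C\}$. By (2), $U-\sigma_{UT_1}T_1$ is uncorrelated with every $K$ that $T_1$ separates from $U$. These $K$ include $T_1$ and $T_2$. So this difference is $\delta_U$, the loading $b_U$ is zero, and $\Theta_{UK}=0$ for every such $K\in\mathbf S$. The same holds for the other triple, with the latents exchanged. By Lemma 1, only the pair $(C,Z)$ can give a non-zero off-diagonal entry of $\Theta$. Thus $(\Lambda,\Phi,\Theta)$ defines a Gaussian model on $G_{2L}$ that reproduces $\Sigma_{\mathbf S}$ and has the true latent covariance matrix.

For uniqueness, write any model on $G_{2L}$ that reproduces $\Sigma_{\mathbf S}$ in the form (5), with unit latent variances and latent correlation $r$. Then

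$$a_A^2=\frac{\sigma_{AB}\sigma_{AC}}{\sigma_{BC}}\neq0,\qquad a_B=\frac{\sigma_{AB}}{a_A},\qquad a_C=\frac{\sigma_{AC}}{a_A}.$$

This fixes the loadings of the first triple up to the sign of $T_1$. Those of the second triple are fixed in the same way. Then $r=\sigma_{AX}/(a_Ab_X)$, and (5) determines $\Theta$. $\square$

**Proof of Lemma 3:** Apply Lemma 7 with $W=V$. By Lemma 6, $T_1=c(A,B,C)$ also separates the quadruples $A,B,C,Z$ and $A,B,C,V$, while $T_2=c(X,Y,V)$ also separates $Z,X,Y,V$ and $C,X,Y,V$. This gives (a) and supplies the missing pair $(C,V)$ in (b). Item (c) follows from (a), Lemma 5 and Lemma 7(c).

For (d), suppose that $T_2$ separates $Z$ from $T_1$. Then (4) applies to $(A,Z)$. Since $T_1$ separates this pair, so does $T_2$. Hence $T_2$ separates $A,X,Y,Z$, although $T(A,X,Y,Z)$ is false. Likewise, if $T_1$ separates $Z$ from $T_2$, then (4) applies to $(Z,X)$. Hence $T_1$ separates $A,B,X,Z$, although $T(A,B,X,Z)$ is false. $\square$

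**Proof of Lemma 4:** Repeat the regression in the proof of Lemma 2, with triples $A,B,C$ and $X,Y,V$. By Lemma 3, each member of a triple is separated by its own latent from the other latent and from the rest of $\mathbf S$. So only $Z$ can load on both latents, and $\Theta$ is diagonal. The edge $T_1\to T_2$ realizes any positive definite $\Phi$, in exactly one way. This gives the required model on $G_{2L'}$.

For uniqueness, the earlier formulas fix $r$ and the loadings of both triples. The loadings of $Z$ satisfy

$$a_Z+r\,b_Z=\sigma_{AZ}/a_A,\qquad r\,a_Z+b_Z=\sigma_{XZ}/b_X ,$$

a system with determinant $1-r^2>0$. Equation (5) again determines $\Theta$. $\square$
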